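# The Limits of Velocity Tracking by Boundary Control of the Instationary Navier–Stokes System

Claude

*Autonomous unpublished manuscript*

**Abstract**

The two-dimensional Navier–Stokes system is considered in a smooth bounded domain, at fixed viscosity, with Dirichlet controls on the whole boundary. The initial velocity and the target are smooth and solenoidal, with zero flux through each boundary component. We show that every such target can be tracked with arbitrarily small error in $L^1(0,T;W^{s,r})$, provided that $1<r<\infty$ and $0\le s<2/r$. If the target vanishes on the boundary, the controls can at the same time be arbitrarily small in $L^1(0,T;H^1(\partial\Omega))$. In contrast, for targets that violate the vorticity equation the error has a positive lower bound, independent of the control, in $L^1(0,T;L^\infty)$, in $L^2(0,T;L^2)$, and in $L^q(0,T;L^r)$ for $r\ge2$ and $1/q+1/r<1$. For $2\le r<\infty$ the interior vorticity estimate behind the last bound holds if and only if $1/q+1/r<1$.

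## 1 Introduction and Preliminaries

This paper is concerned with the optimal value of tracking problems such as

$$(\mathcal P)\qquad \text{minimize }\ |y-z|_{L^q(0,T;L^r(\Omega))}$$

subject to

$$(NS)\qquad\begin{cases} y_t-\nu\Delta y+(y\cdot\nabla)y+\nabla p=0,\quad \operatorname{div}y=0&\text{in } Q=(0,T)\times\Omega,\\ y=u&\text{on }\Sigma=(0,T)\times\partial\Omega,\\ y(0)=y_0&\text{in }\Omega.\end{cases}$$

Here $\Omega\subset\mathbb R^2$ is a bounded domain with $C^\infty$ boundary, $\nu>0$ and $T>0$ are fixed, and $z$ is a prescribed velocity field. Both components of the control $u$ are available on all of $\Sigma$.

Hinze and Kunisch [HK] established existence, second order optimality conditions and local convergence of Newton's method for boundary control of (NS). Their control costs are coercive on a Hilbert space, for instance one of those used in [FGH, GM]. In their computations they track a Stokes flow in the space-time $L^2$ norm, and the results improve when the control cost is given a smaller weight or a weaker norm. They also remark that boundary forces have much less influence than body forces. We ask how far such improvements can go.

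There is an evident obstruction. Whatever the control, the vorticity $\omega=\operatorname{curl}y$ satisfies

$$\mathcal R(y):=\omega_t+y\cdot\nabla\omega-\nu\Delta\omega=0\quad\text{in }Q. \tag{1}$$

One therefore expects a target with $\mathcal R(z)\ne0$ to have positive distance from all states. For $q=r=2$ this is true and elementary. Our main result, Theorem 2.1, shows that it is false for $q=1$ and every $r<\infty$. For smooth solenoidal data with zero flux through each boundary component, the value of $(\mathcal P)$ is then zero. For targets vanishing on $\Sigma$ it remains zero when the control cost $\int_0^T|u|_{H^1(\partial\Omega)}\,dt$ is added. In these norms, arbitrarily small boundary controls reproduce the effect of body forces.

The range "$q=1$ and every $r<\infty$" cannot be enlarged in either exponent. By Theorem 2.3 the obstruction is effective for $q=1$, $r=\infty$, and for each $q>1$ once $r$ is large enough.

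We now describe the closest earlier work. Global controllability at a final time goes back to Coron's return method [C], see [CF, FI]. It has recently been obtained with controls on an arbitrary boundary patch and no-slip conditions elsewhere [HLZ, LLWZ]. These theorems need a far smaller control region than ours, but they do not assert that the state or the control is small during the steering. Indeed, a flow that carries a fixed interior portion of the fluid out of $\Omega$ cannot be small in $L^1(Q)$. From the return method we take the fast time scale and the device of moving fluid to the control region and back. Our contribution is to do this only for a thin neighborhood of a line, by means of a small vortex dipole. The underlying displacement of particles near the path of a moving body is known as Darwin drift [D].

Tracking of arbitrary curves has been studied for finite-dimensional body forces [N, KNRT] and for quadratic systems of ordinary differential equations [RT]. The error is measured there in the relaxation norm $\sup_t|\int_0^t(y-z)|$, which for a given spatial norm is weaker than the $L^1$ norm in time. Convex integration yields weak solutions on the torus close to any smooth mean-free solenoidal field in $L^q(0,T;L^\infty)$, $q<2$ [CL]. It was combined with moving Lamb–Chaplygin dipoles, for the Euler equations, in [BCK]. These constructions produce nonsmooth solutions, whereas ours are smooth. Theorem 2.3 shows that the result of [CL] has no counterpart in the energy class.

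For passive scalars with solenoidal drift in $L^q(0,T;L^r)$, local boundedness in the plane holds for $1/q+1/r<1$ by [NU]. Albritton and Dong [AD] treat $L^1(0,T;L^\infty)$, and they prove sharpness with drifts that carry a concentrated scalar into the domain before it diffuses. Our estimate follows these ideas, but involves no norm of the vorticity on its right hand side. In our counterexample the drift must itself solve the Navier–Stokes equations.

The results are stated in Section 2. The controls are constructed in Section 3, and the lower bounds are proved in Section 4. Section 5 shows that the interior estimate is sharp. The rest of this section fixes notation and provides two lemmas.

We write $\nabla^\perp=(-\partial_2,\partial_1)$, $\operatorname{curl}v=\partial_1v_2-\partial_2v_1$ and $L^q(Y)=L^q(0,T;Y)$. As in [HK], $H$ is the $L^2$ closure of the solenoidal fields in $C_c^\infty(\Omega)^2$. Let $\mathcal E$ be the space of solenoidal fields in $C^\infty(\overline\Omega)^2$ with zero flux through each component of $\partial\Omega$. The flux condition is automatic if $\Omega$ is simply connected. A *target* is a field $z\in C^\infty(\overline Q)^2$ with $z(t)\in\mathcal E$ for all $t$. By extending stream functions, we extend targets and elements of $\mathcal E$ to smooth solenoidal fields with compact support in $\mathbb R^2$.

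A *state* is a field $y\in L^\infty(L^2(\Omega))\cap L^2(H^1(\Omega))$ which satisfies the first line of (NS) in the sense of distributions. It is a *smooth state* if $y$ and $p$ are of class $C^\infty(\overline Q)$. The control $u=y|_\Sigma$ of a smooth state belongs to the spaces of [HK, Examples 2.2 and 2.4] and is compatible with $y(0)$. By the energy estimate for differences, $u$ and $y(0)$ determine $y$.

Until the end of Section 3 we fix exponents

$$1<r<\infty,\qquad 0\le s<2/r,\qquad 0\le\sigma<3/2, \tag{2}$$

and put $|v|_X=|v|_{W^{s,r}(\Omega)}+|v|_{H^\sigma(\partial\Omega)}$. (The exponents in Theorems 2.3 and 2.4 are specified separately.) By the embedding and trace theorems there is $\theta\in(0,1)$ with

$$|v|_X\le C|v|_{H^{2\theta}(\mathbb R^2)}\le C|v|_{L^2(\mathbb R^2)}^{1-\theta}|v|_{H^2(\mathbb R^2)}^{\theta}. \tag{3}$$

Norms without an indicated domain are taken over $\mathbb R^2$.

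Our states will be restrictions of flows in the plane. Fix a disc $D=\{|x|<R\}\supset\overline\Omega$ and set

$$\mathcal H=\Big\{v\in\bigcap_kH^k(\mathbb R^2)^2:\operatorname{div}v=0\Big\},\qquad \mathcal F=\{F\in\mathcal H:\operatorname{curl}F=0\text{ in }D\}.$$

Let $\mathbb P$ be the Leray projection in $L^2(\mathbb R^2)^2$, and let $\mathcal N(v,w)=\mathbb P((v\cdot\nabla)w)$. We use the classical planar theory [MB, Chapters 3 and 4]. For initial data in $\mathcal H$ and smooth $\mathcal H$-valued forces, the Navier–Stokes and Euler equations have unique global solutions that are smooth in time with values in $\mathcal H$. On bounded time intervals their $H^k$ norms, $k\ge3$, are bounded in terms of those of the data. The same energy method applies to the Euler equations linearized at a smooth $\mathcal H$-valued field. We denote the unforced Navier–Stokes evolution on $\mathcal H$ by $S(t)$.

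A function $y\in C^\infty([t_0,t_1];\mathcal H)$ is an *admissible path* if the force $y_t-\nu\Delta y+\mathcal N(y,y)$ takes values in $\mathcal F$ and vanishes near $t_0$ and $t_1$. Admissible paths with matching end values can be concatenated, because the unforced equation determines all time derivatives at the junction. Elements of $\mathcal F$ are gradients in $D$ and can be absorbed there into the pressure. Hence *every admissible path on $[0,T]$ restricts to a smooth state*.

**Lemma 1.1.** Let $a,b\in\mathcal H$ with $|a|_{L^2},|b|_{L^2}\le M$. There is a constant $C$, depending on $a,b$ only through $M$, such that

$$\sup_{0\le t\le T}|S(t)a-S(t)b|_{L^2}\le C|a-b|_{L^2},\qquad \int_0^T|S(t)a-S(t)b|_X\,dt\le C|a-b|_{L^2}^{1-\theta}.$$

*Proof.* Let $\omega=\operatorname{curl}S(t)a$ and $e=S(t)a-S(t)b$. The energy identity gives $\int_0^T|\omega|_{L^2}^2\le M^2/(2\nu)$. By Ladyzhenskaya's inequality,

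$$\tfrac d{dt}|e|_{L^2}^2\le C|\omega|_{L^2}^2|e|_{L^2}^2,\qquad \tfrac d{dt}|\nabla\omega|_{L^2}^2\le C|\omega|_{L^2}^2|\nabla\omega|_{L^2}^2.$$

Gronwall's lemma yields the first claim. The enstrophy identity gives $|\omega(t)|_{L^2}^2\le C/t$ and $\int_{t/2}^t|\nabla\omega|_{L^2}^2\le C/t$. Integrating the second differential inequality from a suitable point of $(t/2,t)$, we find $|S(t)a|_{H^2}\le C/t$, and likewise for $b$. By (3), $|e(t)|_X\le Ct^{-\theta}|a-b|_{L^2}^{1-\theta}$, which is integrable in $t$. $\square$

The next lemma is the usual scaling step of the return method.

**Lemma 1.2.** Let $W,v\in C^\infty([0,4];\mathcal H)$ with $W(0)=W(4)=0$. Assume that

$$F_0=W_\tau+\mathcal N(W,W),\qquad F_1=v_\tau+\mathcal N(W,v)+\mathcal N(v,W)-\nu\Delta W$$

take values in $\mathcal F$ and vanish near $\tau=0$ and $\tau=4$. Then for all large $\lambda$ there is an admissible path on $[0,4/\lambda]$ of the form

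$$y(t)=\lambda W(\lambda t)+v(\lambda t)+e(\lambda t),\qquad e(0)=0,\qquad \sup_\tau|e(\tau)|_{H^3}\le C/\lambda,$$

with $C$ independent of $\lambda$.

*Proof.* Let $y$ be the Navier–Stokes solution with initial value $v(0)$ and force $\lambda^2F_0(\lambda t)+\lambda F_1(\lambda t)$. It is an admissible path, and the remainder satisfies

$$e_\tau+\mathcal N(W,e)+\mathcal N(e,W)=\lambda^{-1}\big(\nu\Delta(v+e)-\mathcal N(v+e,v+e)\big).$$

For $f,g\in\mathcal H$ we have $|(\mathcal N(f,g),g)_{H^3}|\le C|f|_{H^3}|g|_{H^3}^2$ and $|\mathcal N(f,g)|_{H^3}\le C|f|_{H^3}|g|_{H^4}$. Moreover $(\Delta e,e)_{H^3}\le0$. Hence, as long as $|e|_{H^3}\le1$,

$$\tfrac d{d\tau}|e|_{H^3}^2\le C|e|_{H^3}^2+C\lambda^{-2}.$$

Gronwall's lemma and continuation in $\tau$ give the claim. $\square$

## 2 The Optimal Control Problem

In the main result the target need not satisfy any equation of motion, and it need not be related to the initial or final velocity.

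**Theorem 2.1.** Let $y_0,z_T\in\mathcal E$, let $z$ be a target, and assume (2). For every $\varepsilon>0$ there is a smooth state $y$ with $y(0)=y_0$ and control $u=y|_\Sigma$ such that

$$|y-z|_{L^1(W^{s,r}(\Omega))}+|u-z|_{L^1(H^\sigma(\partial\Omega))}+|y(T)-z_T|_{L^2(\Omega)}<\varepsilon.$$

The proof is given in Section 3. Taking $s=1$, we see that the vorticity can also be tracked, in $L^1(L^r(\Omega))$ for every $r<2$. The theorem also limits the control costs for which optimal controls exist, compare [HK, Proposition 2.1].

**Corollary 2.2.** Let $y_0\in\mathcal E$, $z\in L^1(H)$, $z_T\in H$ and $\alpha>0$. The infimum of

$$J(y,u)=\int_0^T|y-z|_{L^2(\Omega)}\,dt+\frac12|y(T)-z_T|_{L^2(\Omega)}^2+\alpha\int_0^T|u|_{H^1(\partial\Omega)}\,dt$$

over smooth states with $y(0)=y_0$ is zero. It can be attained only if $z$ itself solves (NS) with $u=0$.

*Proof.* Approximate $z$ in $L^1(H)$, and $z_T$ in $H$, by smooth solenoidal fields with compact support in $Q$ and $\Omega$, respectively. Then apply Theorem 2.1 with $s=0$, $r=2$, $\sigma=1$. If $J=0$, then $y=z$ and $u=0$. $\square$

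The following lower bounds hold for all states, with no restriction on the control or the initial value.

**Theorem 2.3.** Let $I\times\Omega_o\subset Q$ be an open cylinder, and let $z$ be a target with $\mathcal R(z)\not\equiv0$ in $I\times\Omega_o$. Assume one of the following:

(a) $q=1$ and $r=\infty$;

(b) $2\le r<\infty$ and $1/q+1/r<1$;

(c) $q=r=2$.

Then there is $c>0$ such that $|y-z|_{L^q(I;L^r(\Omega_o))}\ge c$ for every state $y$.

Since $W^{s,r}(\Omega)\subset L^\infty(\Omega)$ for $s>2/r$, case (a) shows that the threshold $2/r$ in Theorem 2.1 is optimal. Case (b) rests on an interior estimate whose range we determine exactly.

**Theorem 2.4.** Let $1\le q<\infty$ and $2\le r<\infty$, and let $B$ be a disc with $\overline B\subset\Omega$. The quantity

$$\sup_{T/2<t<T}|\operatorname{curl}y(t)|_{L^2(B)}$$

is bounded on every $L^q(L^r(\Omega))$-bounded set of states if and only if $1/q+1/r<1$.

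The quadratic tracking term is thus a borderline case. By itself it gives no such interior bound, whereas $\int_Q|y-z|^r$ does so for every $r>2$.

We do not decide whether Theorem 2.1 holds for $s=2/r$. Nor do we determine whether the value of $(\mathcal P)$ vanishes for the pairs $(q,r)$ with $q>1$ to which Theorem 2.3 does not apply. Two examples conclude the section.

**Example 2.5.** The field $z=(-2x_1x_2,\,x_2^2)$ is a stationary Stokes flow, which is the kind of target used in [HK, Section 5]. Its vorticity is $2x_1$, and $\mathcal R(z)=-4x_1x_2$. For every $\Omega$ as above and every $y_0\in\mathcal E$, the infima over all controls satisfy

$$\inf\int_0^T|y-z|_{L^2(\Omega)}\,dt=0,\qquad \inf\int_0^T|y-z|_{L^2(\Omega)}^2\,dt>0.$$

**Example 2.6.** Replace (NS) by the Stokes system, or by its linearization at any smooth flow. The curl of the momentum equation is then linear with smooth coefficients, so it persists under distributional limits. Hence Theorem 2.1 fails for all these systems.

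## 3 Construction of the Controls

We first construct an Euler flow which is small in $L^1(X)$ and nevertheless pushes a whole line segment out of $\overline D$. It is obtained from the Lamb–Chaplygin dipole [L, §165].

Let $j$ be the first positive zero of the Bessel function $J_1$. In polar coordinates put

$$\Psi=\begin{cases}\dfrac{2J_1(j\rho)}{jJ_1'(j)}\sin\vartheta,&\rho\le1,\\[2mm] (\rho-\rho^{-1})\sin\vartheta,&\rho\ge1,\end{cases}\qquad V=e_1+\nabla^\perp\Psi.$$

On the unit circle both expressions satisfy $\Psi=0$, $\Psi_\rho=2\sin\vartheta$ and $\Psi_{\rho\rho}=-2\sin\vartheta$. Outside it, $V=-\nabla^\perp(x_2/|x|^2)$. Hence $V\in C^{1,1}(\mathbb R^2)$ and

$$|\nabla^kV(x)|\le C(1+|x|)^{-2},\qquad k=0,1,2. \tag{4}$$

The vorticity equals $-j^2\Psi$ in the unit disc and zero outside. It is Lipschitz continuous, and $(V-e_1)\cdot\nabla\operatorname{curl}V=0$. Thus $V(x-te_1)$ solves the Euler equations. Since the unit circle is a level set of $\Psi$, the fluid inside it travels with the dipole. Finally, $V_1$ is even and $V_2$ is odd in $x_2$.

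**Lemma 3.1.** Let $L$ be a straight line that is nowhere tangent to $\partial\Omega$, let $K\subset L$ be compact, and let $\varepsilon>0$. There are $t_*>0$ and a solution $Y\in C^\infty([0,t_*];\mathcal H)$ of $Y_t+\mathcal N(Y,Y)=0$, with flow map $\Phi_t$, such that

(i) $\operatorname{curl}Y(0)$ and $\operatorname{curl}Y(t_*)$ have compact supports disjoint from $\overline D$;

(ii) $\Phi_{t_*}(K)\cap\overline D=\emptyset$;

(iii) $\int_0^{t_*}|Y|_X\,dt<\varepsilon$.

*Proof.* After a rotation about the origin, $L=\{x_2=c\}$. Choose $\ell\ge1$ with $\overline D\cup K\subset\{|x_1|<\ell\}$. For $0<d<1$ set

$$t_*=6\ell,\qquad \xi(t)=(t-3\ell,c),\qquad V_d(t,x)=V\big((x-\xi(t))/d\big).$$

Then $V_d$ is an Euler solution.

*Step 1: size of $V_d$.* By (4) and $r>1$, we have $|V_d(t)|_{W^{k,r}}\le Cd^{2/r-k}$ for $k=0,2$. Interpolation gives $|V_d(t)|_{W^{s,r}}\le Cd^{2/r-s}$.

Let $h(t)=\operatorname{dist}(\xi(t),\partial\Omega)$. The part of $\partial\Omega$ in any disc of radius $\rho$ has length at most $C\rho$. Summing over dyadic annuli around $\xi(t)$, we obtain for $k=0,2$

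$$|V_d(t)|_{H^k(\partial\Omega)}^2\le Cd^{-2k}\int_{\partial\Omega}\Big(1+\frac{|x-\xi(t)|}d\Big)^{-4}\le Cd^{1-2k}\Big(1+\frac{h(t)}d\Big)^{-3}.$$

By interpolation the final bound also holds with $k$ replaced by $\sigma$.

Since $L$ is transversal to $\partial\Omega$, the function $h$ has at most finitely many zeros, and it grows at least linearly near each of them. Therefore $\int_0^{t_*}(1+h/d)^{-3/2}dt\le Cd$. Altogether,

$$\int_0^{t_*}|V_d|_X\,dt\le C\big(d^{2/r-s}+d^{3/2-\sigma}\big).$$

By (2) we can fix $d$ so that the right hand side is less than $\varepsilon/2$.

*Step 2: smoothing.* Let $Y^\delta$ be the smooth Euler solution whose initial value is the convolution of $V_d(0)$ with a radial mollifier of radius $\delta$. Since $\nabla V_d$ is bounded, the energy estimate for the difference shows that $Y^\delta\to V_d$ in $C([0,t_*];L^2)$.

The vorticities $\omega^\delta$ are initially bounded in $H^1\cap W^{1,\infty}$, and their $L^2$ and $L^\infty$ norms are conserved. Thus the classical estimates

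$$|\nabla Y^\delta|_{L^\infty}\le C\log(2+|\nabla\omega^\delta|_{L^\infty}),\qquad \tfrac d{dt}|\nabla\omega^\delta|_{L^p}\le|\nabla Y^\delta|_{L^\infty}|\nabla\omega^\delta|_{L^p}\quad(p=2,\infty)$$

hold with $C$ independent of $\delta$. They bound $Y^\delta$ in $C([0,t_*];H^2)$. By interpolation, $Y^\delta\to V_d$ uniformly on $[0,t_*]\times\mathbb R^2$, and $\sup_t|Y^\delta-V_d|_X\to0$. Hence (iii) holds for $Y=Y^\delta$ with small $\delta$. Since $V_d$ is Lipschitz continuous, the flow maps converge uniformly as well.

*Step 3: transport.* The flow of $V_d$ carries the closed disc of radius $d$ about $\xi(0)$ onto the one about $\xi(t_*)$. Let $A$ be the closed disc of radius $d+\delta$ about $\xi(0)$. For small $\delta$,

$$A\subset\{x_1<-\ell\},\qquad\Phi_{t_*}(A)\subset\{x_1>\ell\}.$$

The initial vorticity is supported in $A$ and is transported by the flow. This gives (i).

By uniqueness, $Y$ retains the reflection symmetry about $L$. Hence $\Phi_t$ maps $L$ onto itself and preserves the order of its points. The set $K$ lies to the right of $\xi(0)\in A\cap L$. Consequently $\Phi_{t_*}(K)$ lies to the right of $\Phi_{t_*}(\xi(0))$, and thus in $\{x_1>\ell\}$. This proves (ii). $\square$

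We now run this flow forward, add vorticity outside $\overline D$, and run the flow backward. To leading order, the viscous diffusion of the dipole and its interaction with the ambient flow alter the vorticity only on the fluid of the dipole itself. That fluid ends up outside $\overline D$.

**Lemma 3.2.** Let $Y$ be as in Lemma 3.1, let $a\in\mathcal H$, and let $m\in C_c^\infty(\mathbb R^2)^2$ satisfy $\Phi_{t_*}(\operatorname{supp}m)\cap\overline D=\emptyset$. For all large $\lambda$ there is an admissible path on $[0,4/\lambda]$ with

$$y(0)=a,\qquad|y(4/\lambda)-a-\mathbb Pm|_{L^2}\le\frac C\lambda,\qquad\int_0^{4/\lambda}|y|_X\,dt\le2\int_0^{t_*}|Y|_X\,dt+\frac C\lambda,$$

where $C$ is independent of $\lambda$.

*Proof.* By (i) there is $t'\in(0,t_*/2)$ such that $Y(t)\in\mathcal F$ for $t\in[0,t']\cup[t_*-t',t_*]$. Choose a smooth function $\kappa:[0,4]\to[0,t_*]$ such that

- $\kappa=0$ near $0$ and on $[3,4]$, and $\kappa=t_*$ on $[1,2]$;
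- $\kappa$ is monotone on $[0,1]$ and on $[2,3]$;
- $\kappa''(\tau)=0$ whenever $t'<\kappa(\tau)<t_*-t'$.

Put $W(\tau)=\kappa'(\tau)Y(\kappa(\tau))$. Its flow map is $\Phi_{\kappa(\tau)}$, and

$$F_0=W_\tau+\mathcal N(W,W)=\kappa''Y(\kappa)\in\mathcal F,\qquad\int_0^4|W|_X\,d\tau=2\int_0^{t_*}|Y|_X\,dt. \tag{5}$$

The function $(\operatorname{curl}m)\circ\Phi_{t_*}^{-1}$ is smooth and has compact support outside $\overline D$. Its mean is zero, because $\Phi_{t_*}$ preserves area. It is therefore the vorticity of a field $b\in\mathcal F$. Take $\beta\in C_c^\infty(1,2)$ with $\int\beta=1$, and let $\tilde v\in C^\infty([0,4];\mathcal H)$ solve the linear problem

$$\tilde v_\tau+\mathcal N(W,\tilde v)+\mathcal N(\tilde v,W)=\nu\Delta W+\beta(\tau)b,\qquad\tilde v(0)=a.$$

Its vorticity $\eta$ satisfies

$$\eta_\tau+W\cdot\nabla\eta=\nu\Delta\operatorname{curl}W-\tilde v\cdot\nabla\operatorname{curl}W+\beta\operatorname{curl}b. \tag{6}$$

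Let $x\in D$. Then $x\notin\operatorname{supp}\operatorname{curl}Y(0)$, and hence $\Phi_{\kappa(\tau)}(x)\notin\operatorname{supp}\operatorname{curl}Y(\kappa(\tau))$ for all $\tau$. The first two terms on the right of (6) thus vanish along this trajectory. Since $\kappa(3)=0$, and $\kappa=t_*$ on the support of $\beta$, integration gives

$$\eta(3,x)=\operatorname{curl}a(x)+(\operatorname{curl}b)(\Phi_{t_*}(x))=\operatorname{curl}(a+\mathbb Pm)(x).$$

Consequently $b_1=\tilde v(3)-a-\mathbb Pm$ belongs to $\mathcal F$. Define

$$v(\tau)=\tilde v(\tau)-b_1\int_0^\tau\beta(\tau'-2)\,d\tau'.$$

The correction vanishes on $[0,3]$. On $[3,4]$ we have $W=0$, and $\tilde v$ is constant. It follows that

$$v(0)=a,\qquad v(4)=a+\mathbb Pm,\qquad F_1=\beta(\tau)b-\beta(\tau-2)b_1\in\mathcal F.$$

Lemma 1.2 applies, and (3) and (5) give the estimates. $\square$

Increments concentrated near lines suffice to connect any two velocity fields approximately.

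**Proposition 3.3.** For all $a,b\in\mathcal H$ and $\varepsilon>0$ there is an admissible path on an interval $[0,t_1]$, with $t_1<\varepsilon$, such that

$$y(0)=a,\qquad|y(t_1)-b|_{L^2}<\varepsilon,\qquad\int_0^{t_1}|y|_X\,dt<\varepsilon.$$

*Proof.* Let $\mathcal G$ be the set of all $g\in\mathbb PL^2(\mathbb R^2)^2$ for which the conclusion holds with $a+g$ in place of $b$, for *every* $a\in\mathcal H$ and $\varepsilon>0$. This set is closed in $L^2$. It is also closed under addition, since the end value of one path lies in $\mathcal H$ and can serve as the initial value of the next. We show that $\mathcal G=\mathbb PL^2(\mathbb R^2)^2$.

Let $f\in C_c^\infty(\mathbb R^2)$, and let $L=\{x_2=c\}$ be nowhere tangent to $\partial\Omega$. Let $\chi_c$ be the indicator function of $\{x_2>c\}$. Choose smooth functions $\chi_c^\delta(x_2)$ with values in $[0,1]$ which agree with $\chi_c$ for $|x_2-c|\ge\delta$, and put $m_\delta=f\nabla\chi_c^\delta$. Since $\mathbb P$ annihilates gradients,

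$$\mathbb Pm_\delta=-\mathbb P(\chi_c^\delta\nabla f)\longrightarrow-\mathbb P(\chi_c\nabla f)\quad\text{in }L^2\text{ as }\delta\to0. \tag{7}$$

Let $K$ be the orthogonal projection of $\operatorname{supp}f$ onto $L$. Given $a$ and $\varepsilon$, we make three choices, in this order.

1. We take $Y$ from Lemma 3.1 with $\int_0^{t_*}|Y|_X\,dt<\varepsilon/4$.
2. We take $\delta$ so small that the error in (7) is less than $\varepsilon/2$ and $\Phi_{t_*}(\operatorname{supp}m_\delta)\cap\overline D=\emptyset$. This is possible by Lemma 3.1 (ii), because $\operatorname{supp}m_\delta$ lies within distance $\delta$ of $K$.
3. We apply Lemma 3.2 with $m=m_\delta$ and $\lambda$ sufficiently large.

This proves that $-\mathbb P(\chi_c\nabla f)\in\mathcal G$.

Replacing $f$ by its multiples and adding, we find $-\mathbb P(\chi\nabla f)\in\mathcal G$ for every finite linear combination $\chi$ of such functions $\chi_c$. By Sard's theorem the permitted values of $c$ are dense in $\mathbb R$. Hence these combinations approximate $x_2$ uniformly on $\operatorname{supp}f$, and

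$$\mathbb P(fe_2)=-\mathbb P(x_2\nabla f)\in\mathcal G.$$

Vertical lines give $\mathbb P(fe_1)\in\mathcal G$ in the same way. Thus $\mathcal G$ contains the dense set $\mathbb PC_c^\infty(\mathbb R^2)^2$. $\square$

**Proof of Theorem 2.1.** Extend $y_0$, $z_T$ and $z$ to the plane as in Section 1. For $N\in\mathbb N$ put $h=T/N$ and $t_i=ih$. Set $b_i=z(t_i)$ for $0\le i\le N-2$, and $b_{N-1}=z_T$. These fields are bounded in $H^4$ independently of $N$. The equation therefore gives

$$|S(t)b_i-b_i|_{H^2}\le Ct\qquad(0\le t\le T). \tag{8}$$

Let $0<\delta<\min(1,h)$. Starting from $y_0$, we define $y$ successively on the intervals $[t_i,t_{i+1}]$. First we use Proposition 3.3, with tolerance $\delta$, to steer $y(t_i)$ to within $\delta$ of $b_i$ in $L^2$. Then we follow the unforced evolution until $t_{i+1}$. The result is an admissible path on $[0,T]$.

The constants below do not depend on $i$, $N$ or $\delta$. Each steering phase contributes at most $C\delta$ to $\int|y-z|_X\,dt$. By Lemma 1.1, (3) and (8), each unforced phase with $i\le N-2$ contributes at most $C(\delta^{1-\theta}+h^2)$. The last one contributes at most $C(\delta^{1-\theta}+h)$. The same estimates give $|y(T)-z_T|_{L^2}\le C(\delta+h)$. Hence

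$$\int_0^T|y-z|_X\,dt+|y(T)-z_T|_{L^2}\le C\big(h+N\delta^{1-\theta}\big).$$

We choose first $N$ large and then $\delta$ small, and restrict $y$ to $\overline Q$. $\square$

## 4 Interior Estimates and Lower Bounds

Let $y$ be a state and $\omega=\operatorname{curl}y$. We first check that local enstrophy estimates are legitimate. We know that $y\in L^4(Q)$, that $\omega\in L^2(Q)$, and that $\omega_t+\operatorname{div}(y\omega)=\nu\Delta\omega$. For $\chi\in C_c^\infty(Q)$, and with $y$ extended by zero, $f=\chi\omega$ solves

$$f_t-\nu\Delta f+\operatorname{div}(yf)=\omega(\chi_t+y\cdot\nabla\chi+\nu\Delta\chi)-2\nu\operatorname{div}(\omega\nabla\chi),\qquad f(0)=0,$$

in the plane. The right hand side lies in $L^{4/3}(L^{4/3})+L^2(H^{-1})$. By Ladyzhenskaya's inequality and the energy method, this linear problem has a solution $\tilde f\in L^\infty(L^2)\cap L^2(H^1)$.

The difference $g=f-\tilde f\in L^2(L^2)$ solves the heat equation with source $-\operatorname{div}(yg)$. In space-time norms, the energy estimate for the heat equation gives

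$$|g|_{L^2}\le C|yg|_{L^{4/3}}\le C|y|_{L^4}|g|_{L^2}.$$

Applied on successive short time intervals, this shows that $g=0$. Hence, locally in $Q$, we have $\omega\in L^\infty(L^2)\cap L^2(H^1)$, then $y\omega\in L^2(L^2)$, and finally $\omega_t\in L^2(H^{-1})$. In particular $\omega$ is locally continuous in time with values in $L^2$.

**Proposition 4.1.** Let $y$ be a state, let $B_\varrho$ be a disc of radius $\varrho$ with closure in $\Omega$, and let $0\le t_0<t_1\le T$. Set

$$a(t)=1+|y(t)|_{L^r(B_\varrho)},\qquad A=\int_{t_0}^{t_1}a^q\,dt.$$

Assume one of the following:

(a) $q=1$, $r=\infty$ and $\int_{t_0}^{t_1}|y|_{L^\infty(B_\varrho)}\,dt\le\varrho/4$;

(b) $2\le r<\infty$, $q<\infty$, $1/q+1/r<1$ and $A<\infty$.

Then, on the concentric disc $B_{\varrho/4}$ and with $C=C(\nu,\varrho,q,r)$,

$$|\omega(t)|_{L^2(B_{\varrho/4})}^2\le\frac{CA^2e^{CA}}{(t-t_0)^3}\qquad(t_0<t<t_1). \tag{9}$$

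*Proof.* Place the origin at the center of the disc. Let $\phi_0$ be smooth and nonincreasing, equal to $1$ on $[0,\varrho/2]$ and to $0$ on $[3\varrho/4,\infty)$. Put $\phi(t,x)=\phi_0(|x|+l(t))$, where $l(t)=\int_{t_0}^t|y|_{L^\infty(B_\varrho)}$ in case (a) and $l=0$ in case (b). In both cases $\phi=1$ on $B_{\varrho/4}$. For an integer $k\ge4$ define

$$f=\omega\phi^k,\qquad N=|f|_{L^2}^2,\qquad E=|\nabla f|_{L^2},\qquad G=\int\omega^2\phi^k\,dx.$$

The relation between vorticity and velocity enters through

$$N\le G=\int f\operatorname{curl}y\,dx=-\int y\cdot\nabla^\perp f\,dx\le CaE. \tag{10}$$

Testing (1) with $\omega\phi^{2k}$ gives

$$\tfrac12N'+\nu E^2=\nu k^2\int\omega^2\phi^{2k-2}|\nabla\phi|^2+k\int\omega^2\phi^{2k-1}(\phi_t+y\cdot\nabla\phi)=:I_1+I_2.$$

In case (a) this is justified by approximating $l$ in $W^{1,1}$ by smooth functions. Since $2k-2\ge3k/2$, estimate (10) and Young's inequality yield

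$$I_1\le C(NG)^{1/2}\le C(NaE)^{1/2}\le\tfrac\nu4E^2+C(Na)^{2/3}\le\tfrac\nu4E^2+Ca(1+N).$$

In case (a) we take $k=4$. Then $I_2\le0$, because $\phi_0'\le0$ and $l'\ge|y|$ on $B_\varrho$.

In case (b) put

$$\epsilon=\frac1k,\qquad\beta=1-\frac1r-\epsilon,\qquad\gamma=1-\frac1r-\frac\epsilon2.$$

Since $q(1-1/r)>1$, we can fix $k$ so large that $\beta>0$ and $(1+\epsilon)/\gamma\le q$. Let $m=2(1-\epsilon)/\beta>2$. We have $\omega^2\phi^{2k-1}=|f|^{2(1-\epsilon)}(\omega^2\phi^k)^\epsilon$. Hölder's inequality, the Gagliardo–Nirenberg inequality $|f|_{L^m}\le CN^{1/m}E^{1-2/m}$ and (10) give

$$I_2\le CaG^\epsilon|f|_{L^m}^{2(1-\epsilon)}\le Ca^{1+\epsilon}N^\beta E^{2/r+\epsilon}.$$

Here $2/r+\epsilon=2(1-\gamma)$ and $\beta<\gamma$. By Young's inequality,

$$I_2\le\tfrac\nu4E^2+Ca^{(1+\epsilon)/\gamma}N^{\beta/\gamma}\le\tfrac\nu4E^2+Ca^q(1+N).$$

In both cases $N'+\nu E^2\le Ca^q(1+N)$. Set $M=1+N$. By (10), $a^{-2}M^2\le2+CE^2$, and so

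$$M'+ca^{-2}M^2\le Ca^qM,\qquad\text{that is,}\qquad(1/M)'\ge ca^{-2}-Ca^q/M.$$

Since $1/M$ is positive, integration followed by Hölder's inequality gives

$$\frac1{M(t)}\ge ce^{-CA}\int_{t_0}^ta^{-2}\ge ce^{-CA}(t-t_0)^3\Big(\int_{t_0}^ta\Big)^{-2}.$$

As $a\ge1$, we have $\int_{t_0}^ta\le A$, and (9) follows. $\square$

**Proof of Theorem 2.3.** In case (b) we may assume $q<\infty$. Around a point where $\mathcal R(z)\ne0$ choose a cylinder $(t_0,t_1)\times B_\varrho$ with closure in $I\times\Omega_o$ and with $(t_1-t_0)\max|z|\le\varrho/8$. Take $\varphi\in C_c^\infty((t_0,t_1)\times B_{\varrho/4})$ with $\int_Q\mathcal R(z)\varphi=1$. Put

$$\psi=\varphi_t+z\cdot\nabla\varphi+\nu\Delta\varphi,\qquad e=y-z,\qquad\delta=|e|_{L^q(I;L^r(\Omega_o))}.$$

Integration by parts gives $1=-\int_Q\psi\operatorname{curl}z$, while (1) gives $0=\int_Q\omega(\psi+e\cdot\nabla\varphi)$. Adding these identities, we obtain

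$$1=-\int_Qe\cdot\nabla^\perp\psi+\int_Q\omega\,e\cdot\nabla\varphi. \tag{11}$$

In cases (a) and (b), suppose that $\delta\le\varrho/8$. Then Proposition 4.1 applies, with $A$ bounded independently of $y$. It bounds $|\omega(t)|_{L^2(B_{\varrho/4})}$ uniformly on the time support of $\varphi$. Hence (11) implies

$$1\le C|e|_{L^1(t_0,t_1;L^2(B_\varrho))}\le C'\delta,$$

with $C'$ independent of $y$. Thus $\delta\ge\min(\varrho/8,1/C')$ for every state.

In case (c), write $\omega=\operatorname{curl}z+\operatorname{curl}e$. Since $e$ is solenoidal,

$$\int_Q(\operatorname{curl}e)\,e\cdot\nabla\varphi=-\int_Q(e\otimes e):\nabla\nabla^\perp\varphi.$$

Now (11) gives $1\le C(\delta+\delta^2)$. $\square$

## 5 Sharpness of the Interior Estimate

It remains to prove Theorem 2.4. The counterexample is a viscous vortex pair, which we follow by means of moments of the vorticity in a half plane. Such moments were used for the Euler equations in [ILN].

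**Proof of Theorem 2.4.** If $1/q+1/r<1$, cover $\overline B$ by finitely many discs $B_{\varrho/4}$ and apply Proposition 4.1. Now let $1/q+1/r\ge1$. We construct smooth states starting from rest which are bounded in $L^q(L^r(\Omega))$, while $|\operatorname{curl}y(T)|_{L^2(B)}$ is unbounded.

*Step 1: a vortex pair.* Fix a nonzero $\omega_0\in C_c^\infty(\mathbb R^2)$ that is odd in $x_2$ and nonnegative in $\Pi=\{x_2>0\}$. Let $w$ be the unforced planar Navier–Stokes solution with initial vorticity $\omega_0$ and viscosity $\mu\in(0,1)$. All constants below are independent of $\mu$.

The vorticity $\omega$ is smooth, decays rapidly, and remains odd in $x_2$ and nonnegative in $\Pi$. Its $L^p$ norms do not increase. Hence

$$|w|_{L^2}+|w|_{L^\infty}+\sup_x\int\frac{|\omega(x')|}{|x-x'|}\,dx'\le C. \tag{12}$$

The energy identity gives $|w(t)|_{L^2}^2\ge|w(0)|_{L^2}^2-2\mu t|\omega_0|_{L^2}^2$. Thus there is $c_0>0$ such that $|w(t)|_{L^2}^2\ge c$ for $t\le t_\mu:=c_0/\mu$.

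Write $\langle g\rangle=\int_\Pi g\,\omega\,dx$. On $\Pi\times\Pi$ put

$$dM=\omega(x)\omega(x')\,dx\,dx',\qquad Z=\frac{4x_2x_2'}{|x-x'|^2},\qquad k=\frac1{|x-x'|^2}\,\frac Z{1+Z}.$$

The Green function of $\Pi$ is $\frac1{4\pi}\log(1+Z)$. Symmetrizing the Biot–Savart law in $x$ and $x'$, we obtain for polynomials $g$

$$\begin{gathered}|w|_{L^2}^2=\frac1{2\pi}\int\log(1+Z)\,dM,\qquad\langle x_2w_1\rangle=\frac1{4\pi}\int(x_1-x_1')^2k\,dM,\\ \langle gw_2\rangle=\frac1{4\pi}\int\big(g(x)-g(x')\big)(x_1-x_1')\,k\,dM.\end{gathered} \tag{13}$$

If $g$ vanishes on $\partial\Pi$, then $\frac d{dt}\langle g\rangle=\langle w\cdot\nabla g+\mu\Delta g\rangle$. In particular $\langle x_2\rangle$ is constant, and

$$\frac d{dt}\langle x_1x_2\rangle=\frac1{2\pi}\int(x_1-x_1')^2k\,dM. \tag{14}$$

*Step 2: the pair travels.* We have $\log^2(1+Z)\le CZ^{1/2}\le C(x_2+x_2')/|x-x'|$. By (12), $\int\log^2(1+Z)\,dM\le C\langle x_2\rangle\le C$. The lower bound on the energy and the Cauchy–Schwarz inequality then give $M(\{Z\ge c_1\})\ge c_2$ for $t\le t_\mu$, with $c_1,c_2>0$.

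For $A>1$, the pairs with $\max(x_2,x_2')>A$ have $M$-measure at most $C/A$. Since $\omega$ is bounded, so do the pairs with $x_2,x_2'\le A$ and $|x_1-x_1'|<A^{-2}$. Fix $A$ large and remove both sets from $\{Z\ge c_1\}$. A set of measure at least $c_2/2$ remains. On it $|x-x'|^2\le4A^2/c_1$, and hence $(x_1-x_1')^2k\ge c$. By (14),

$$\langle x_1x_2\rangle\ge ct-C\qquad(0\le t\le t_\mu). \tag{15}$$

Testing the vorticity equation in $\Pi$ with $(1+x_1^2)^{1/2}$ gives $\langle|x_1|\rangle\le C(1+t)$, since the viscous boundary term is nonpositive. From (13) and $k\le|x-x'|^{-2}$ we get

$$|\langle x_2^2w_2\rangle|\le C\langle x_2\rangle,\qquad|\langle x_1^2w_2\rangle|\le C\langle|x_1|\rangle.$$

Therefore $\frac d{dt}\langle x_2^3\rangle\le C$ and $\frac d{dt}\langle x_1^2x_2\rangle\le C\langle x_1^2x_2\rangle^{1/2}+C(1+t)$, so that

$$\langle x_2^3\rangle\le C(1+t),\qquad\langle x_1^2x_2\rangle\le C(1+t)^2. \tag{16}$$

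Consider the measure $x_2\omega(t_\mu)\,dx$ on $\Pi$, for small $\mu$. Its total mass is fixed. By (15), (16) and the Cauchy–Schwarz inequality, it gives mass at least $c$ to $\{x_1\ge c_3t_\mu\}$ for some $c_3>0$. By (16) and Chebyshev's inequality, half of this mass lies in a rectangle $[c_3t_\mu,Ct_\mu]\times(0,Ct_\mu^{1/2}]$.

Hence, for every fixed small $\epsilon>0$, some subrectangle $P_\mu$ of the same height and of length at most $\epsilon t_\mu$ has mass at least $c\epsilon$. Since $\int_{P_\mu}x_2^2\,dx\le Ct_\mu^{5/2}$, we conclude that

$$|\omega(t_\mu)|_{L^2(P_\mu)}\ge c\,\epsilon\,\mu^{5/4}. \tag{17}$$

*Step 3: rescaling.* Put $d=3R\mu/(c_0c_3)$, where $R$ is the radius of $D$, and

$$\tilde y(t,x)=\frac\nu{\mu d}\,w\Big(\frac{\nu t}{\mu d^2},\frac{x-x_\mu}d\Big),\qquad0\le t\le\tau_\mu:=\frac{c_0d^2}\nu.$$

This is an unforced solution with viscosity $\nu$. The rectangle $dP_\mu$ has length at most $3R\epsilon/c_3$ and height $O(\mu^{1/2})$, and its distance from the origin is at least $3R$. Fix $\epsilon$ so small that, for small $\mu$, we can choose $x_\mu$ with $x_\mu+dP_\mu\subset B$. Then $|x_\mu|\ge2R$, so $\tilde y(0)\in\mathcal F$ for small $\mu$. By (12) and (17),

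$$|\tilde y|_{L^q(0,\tau_\mu;L^r)}\le C\mu^{2(1/q+1/r-1)}\le C,\qquad|\operatorname{curl}\tilde y(\tau_\mu)|_{L^2(B)}\ge c\mu^{-3/4}. \tag{18}$$

It remains to start from rest. Fix $\mu$ with $\tau_\mu<T$, and apply Lemma 1.2 with $W=0$ and $v(\tau)=\gamma(\tau)\tilde y(0)$. Here $\gamma$ is smooth, equal to $0$ near $\tau=0$ and to $1$ near $\tau=4$. This gives admissible paths of duration $4/\lambda$ which start at $0$, are bounded in $H^3$ uniformly in $\lambda$, and end within $O(1/\lambda)$ of $\tilde y(0)$ in $H^3$.

Let the fluid rest until time $T-\tau_\mu-4/\lambda$, follow such a path, and then use the unforced evolution. As $\lambda\to\infty$, the $L^q(L^r)$ norm of the middle piece tends to zero. The last piece converges to the time translate of $\tilde y$, uniformly in $H^1$, by Lemma 1.1 and interpolation with the uniform $H^3$ bound. For large $\lambda=\lambda(\mu)$ the resulting smooth states thus satisfy

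$$|y|_{L^q(L^r(\Omega))}\le C+1,\qquad|\operatorname{curl}y(T)|_{L^2(B)}\ge c\mu^{-3/4}-1,$$

with the constants of (18). Letting $\mu\to0$ completes the proof. $\square$

## References

[AD] D. Albritton and H. Dong: *Regularity properties of passive scalars with rough divergence-free drifts*, arXiv:2107.12511.

[BCK] E. Bruè, M. Colombo and A. Kumar: *Flexibility of two-dimensional Euler flows with integrable vorticity*, arXiv:2408.07934.

[C] J.-M. Coron: *On the controllability of 2-D incompressible perfect fluids*, J. Math. Pures Appl. **75** (1996), 155–188.

[CF] J.-M. Coron and A. V. Fursikov: *Global exact controllability of the 2D Navier–Stokes equations on a manifold without boundary*, Russian J. Math. Phys. **4** (1996), 429–448.

[CL] A. Cheskidov and X. Luo: *Sharp nonuniqueness for the Navier–Stokes equations*, Invent. Math. **229** (2022), 987–1054.

[D] C. Darwin: *Note on hydrodynamics*, Proc. Cambridge Philos. Soc. **49** (1953), 342–354.

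[FGH] A. V. Fursikov, M. D. Gunzburger and L. S. Hou: *Boundary value problems and optimal boundary control for the Navier–Stokes system: the two-dimensional case*, SIAM J. Control Optim. **36** (1998), 852–894.

[FI] A. V. Fursikov and O. Yu. Imanuvilov: *Exact controllability of the Navier–Stokes and Boussinesq equations*, Russian Math. Surveys **54** (1999), 565–618.

[GM] M. D. Gunzburger and S. Manservisi: *The velocity tracking problem for Navier–Stokes flows with boundary control*, SIAM J. Control Optim. **39** (2000), 594–634.

[HK] M. Hinze and K. Kunisch: *Second order methods for boundary control of the instationary Navier–Stokes system*, ZAMM **84** (2004), 171–187. Numbering follows Preprint MATH-NM-07-2002, TU Dresden.

[HLZ] F. Huang, Z. Liu and Y. Zhuo: *Global controllability of the Navier–Stokes equations with no-slip walls*, arXiv:2612.21185.

[ILN] D. Iftimie, M. C. Lopes Filho and H. J. Nussenzveig Lopes: *Large time behavior for vortex evolution in the half-plane*, Comm. Math. Phys. **237** (2003), 441–469.

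[KNRT] K. Koike, V. Nersesyan, M. Rissel and M. Tucsnak: *Relaxation enhancement by controlling incompressible fluid flows*, arXiv:2506.22233.

[L] H. Lamb: *Hydrodynamics*, 6th ed., Cambridge University Press, 1932.

[LLWZ] J. Liao, Q. Lü, Y. Wang and P. Zhang: *Small time global controllability of Navier–Stokes equations*, arXiv:2612.24492.

[MB] A. J. Majda and A. L. Bertozzi: *Vorticity and Incompressible Flow*, Cambridge University Press, 2002.

[N] V. Nersesyan: *Approximate controllability of Lagrangian trajectories of the 3D Navier–Stokes system by a finite-dimensional force*, Nonlinearity **28** (2015), 825–848.

[NU] A. I. Nazarov and N. N. Ural'tseva: *The Harnack inequality and related properties for solutions of elliptic and parabolic equations with divergence-free lower-order coefficients*, St. Petersburg Math. J. **23** (2012), 93–115.

[RT] M. Rissel and M. Tucsnak: *Approximate tracking controllability of systems with quadratic nonlinearities*, arXiv:2511.12634.
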